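# Dimension, Pattern Frequencies, and Hyperfiniteness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of sequences over a finite alphabet is *saturated* if membership in it depends only on the limit points of digit frequencies. Gu and Lutz showed that the Hausdorff and packing dimensions of such a set are suprema of pointwise entropies, and that finite-state gamblers attain them. We ask how far this principle extends to patterns that link distant positions. Our patterns are neighborhoods in a graph on the positions that has bounded degree, contains the edges $\{n,n+1\}$, and joins only positions of bounded ratio.

If the graph is hyperfinite, we prove that every saturated set obeys the pointwise maximum entropy principle for both dimensions. Each dimension is then the supremum of the dimensions that local gamblers assign to the members of the set, and it is stable under arbitrary unions of frequency classes. For graphs that also contain marked edges $\{n,2n\}$ we prove the converse: over any alphabet, either form of the principle forces hyperfiniteness.

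Without hyperfiniteness, uncountable stability itself can fail. For every $\epsilon>0$ we construct a graph and a saturated set of binary sequences that has Hausdorff dimension at least $1-\epsilon$, although each of its frequency classes has Hausdorff dimension at most $\epsilon$. As an application of the positive result, the multi-head finite-state dimension of a sequence equals the Hausdorff dimension of its frequency class for patterns along linear forms.

## 1 Introduction

Borel proved that almost every real number has uniformly distributed digits. The exceptional sets were first measured by Besicovitch [7] and Eggleston [10]: the sequences with digit distribution $\pi$ form a set of Hausdorff dimension $\mathcal H(\pi)$, the normalized entropy of $\pi$. Volkmann [27] and Cajar [8] extended this to *saturated* sets, which are defined by arbitrary conditions on the limit points of the digit frequencies $\vec\pi(x,N)$. Barreira, Saussol, and Schmeling [4] and Olsen [23] later studied these sets by multifractal methods.

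Gu and Lutz [15] used gales to prove that every saturated set $X$ satisfies

$$\dim_{\rm H}(X)=\sup_{x\in X}\liminf_{N\to\infty}\mathcal H(\vec\pi(x,N)),\qquad \dim_{\rm P}(X)=\sup_{x\in X}\limsup_{N\to\infty}\mathcal H(\vec\pi(x,N)),\tag{1.1}$$

and that these numbers are also the finite-state dimension and strong dimension of $X$. Their theorem combines three phenomena. Dimension is given by a *maximum entropy principle*. It obeys a *correspondence principle*, in that very simple gamblers attain it. It is also *uncountably stable* over frequency classes. Versions of (1.1) for blocks of consecutive digits follow from the work of Pfister and Sullivan [25] and Zhou, Chen, and Cheng [28].

More recent work concerns patterns that link distant positions. Fan, Liao, and Ma [12] proposed the study of frequencies of $(x_k,x_{2k},\dots,x_{\ell k})$. Kenyon, Peres, and Solomyak [19] and Fan, Schmeling, and Wu [13] obtained dimension formulas for patterns along geometric progressions, and constraints mixing $k+1$ with $2k$ are studied in [29]. On the gambling side, Huang, Li, J. Lutz, and N. Lutz [18] introduced finite-state gamblers with several heads, which can read such patterns.

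This raises the question of which property of a family of patterns makes the three phenomena occur. We describe the family by a *frame*, which is essentially a bounded-degree graph on the positions. Let $h_R(x,N)$ be the empirical entropy of a digit of $x$, given the earlier digits within distance $R$. The analogue of (1.1) is

$$\dim_{\rm H}(X)=\sup_{x\in X}\inf_R\liminf_{N\to\infty}h_R(x,N),\qquad \dim_{\rm P}(X)=\sup_{x\in X}\inf_R\limsup_{N\to\infty}h_R(x,N).\tag{1.2}$$

A frame is *hyperfinite* if its initial segments can be broken into bounded pieces by deleting an arbitrarily small fraction of the positions. We prove the following.

- In every hyperfinite frame, (1.2) holds for all saturated sets, as do uncountable stability and a pointwise correspondence with local gamblers (Theorem 5.2).
- In a frame that contains marked edges $\{n,2n\}$, the validity of either identity in (1.2) for all saturated sets is *equivalent* to hyperfiniteness (Theorem 5.4).
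- There are frames in which uncountable stability of Hausdorff dimension fails by a gap arbitrarily close to $1$ (Theorem 4.3).

The frame of linear forms is hyperfinite. This gives the multi-head finite-state dimensions of a single sequence a classical meaning: they are the Hausdorff and packing dimensions of its frequency class (Corollary 5.5).

Several ideas come from elsewhere. For stationary processes on amenable groups, entropy can be computed from tilings (Ornstein and Weiss [24]) or by conditioning on a past (Kieffer [20]; see also [1]). Our positive result is a counterpart for individual sequences, with no group action, no invariant measure, and no convergence of frequencies. Its tilings adapt the local partitioning method of Hassidim, Kelner, Nguyen, and Onak [16]. The converse is modeled on the entropy-increasing map of [24] and on Bartholdi's characterization of amenability by cellular automata [5], and it uses random sparse matrices in the manner of Gallager [14]. The failure of stability uses expander codes [26] and the clustering of their approximate codewords, a property also exploited in [2].

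Section 2 defines frames and saturated sets. Section 3 reviews the classical dimensions and introduces local gamblers. Section 4 treats two contrasting examples. Section 5 states the general theorems. The longer proofs are in the appendices.

## 2 Preliminaries

Fix $m\ge2$. Let $\Sigma_m=\{0,\dots,m-1\}$, $\mathbb N=\{1,2,\dots\}$, and $\mathbf C_m=\Sigma_m^{\mathbb N}$. Logarithms and entropies have base $m$ unless another base is shown.

**Definition.** An *admissible graph* is a graph on $\mathbb N$ of bounded degree that contains every edge $\{n,n+1\}$ and has a constant $C$, its *distortion*, such that $v\le Cu$ for all adjacent $u,v$. Its vertices and directed edges carry colors from a finite set.

A *frame* is a sequence $G=(G_1,G_2,\dots)$ of admissible graphs with $G_R\subseteq G_{R+1}$, where a color in $G_{R+1}$ determines membership and color in $G_R$. A single admissible graph is regarded as a constant frame. The frame *has doubling* if some $G_R$ contains all edges $\{n,2n\}$ and the color of each directed edge $(u,v)$ tells whether $v=2u$.

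Let $B_R(n)$ be the ball of radius $R$ about $n$ in $G_R$, and let $\Delta_R=\max_n|B_R(n)|$.

- The *$R$-shape* of $n$ is the isomorphism class of the subgraph induced on $B_R(n)$, with its root $n$, its colors, and the order inherited from $\mathbb N$.
- The *$R$-type* of $n$ in $x\in\mathbf C_m$ is the shape together with the digits $x_v$, $v\in B_R(n)$.
- The *$R$-context* is the shape together with only those digits for which $v<n$.

There are finitely many $R$-types. The $(R+R')$-type of $n$ determines the $R'$-type of every $v\in B_R(n)$.

Let $\pi_R(x,N)$ be the distribution of the $R$-type of a uniformly chosen $n\le N$. Let $\Pi(x)$ be the set of limit points of $(\pi_R(x,N))_{R\ge1}$ as $N\to\infty$, in the product topology.

**Definition.** The *frequency class* of $x$ is $[x]=\{y\mid\Pi(y)=\Pi(x)\}$. A set is *saturated* if it is a union of frequency classes.

Let $h_R(x,N)$ be the conditional entropy of $x_n$ given the $R$-context of $n$, for uniform $n\le N$. Put

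$$\underline h(x)=\inf_R\liminf_{N\to\infty}h_R(x,N),\qquad \overline h(x)=\inf_R\limsup_{N\to\infty}h_R(x,N).$$

Since $h_R$ is a continuous function of $\pi_R$, both quantities are constant on frequency classes.

**Definition** (cf. Elek [11])**.** A frame is *hyperfinite* if for all $R$ and $\epsilon>0$ there is $K$ with the following property. For every $N$, one can delete at most $\epsilon N$ vertices from the subgraph of $G_R$ induced on $[1,N]$ so that every remaining component has at most $K$ vertices.

We use two standard facts.

**Observation 2.1.** *The conditional entropy of a digit given a countably valued variable is uniformly continuous in the $\ell^1$ distance between joint distributions, with a modulus depending only on $m$.*

*Proof.* It is the least expected logarithmic loss of a prediction table. Restricting to tables with entries at least $\eta/m$ changes this by at most $-\log(1-\eta)$. The restricted minimum is $\log(m/\eta)$-Lipschitz. □

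**Observation 2.2.** *Let $\xi_1,\xi_2,\dots$ be uniformly bounded. Suppose each is a function of boundedly many members of an independent family, and each member affects boundedly many $\xi_n$. Then $|\sum_{n\le N}(\xi_n-\mathrm E\xi_n)|\le N^{2/3}$ except with probability $O(e^{-cN^{1/3}})$, where the constants depend only on these bounds.*

*Proof.* Split the $\xi_n$ into boundedly many independent subfamilies and apply Hoeffding's inequality. □

## 3 Classical and Local Dimensions

An *$s$-supergale* is a function $d:\Sigma_m^*\to[0,\infty)$ with $\sum_a d(wa)\le m^sd(w)$. It *succeeds* on $x$ if $\limsup_N d(x[1..N])=\infty$, and *succeeds strongly* if the limit inferior is infinite. By [22, 3], $\dim_{\rm H}(X)$ is the infimum of those $s$ for which some $s$-supergale succeeds on all of $X$, and $\dim_{\rm P}(X)$ is the same infimum for strong success.

Both dimensions are monotone and countably stable. We also use the usual counting bounds. Let $W_N\subseteq\Sigma_m^N$ satisfy $|W_N|\le m^{sN}$. If every $x\in X$ has $x[1..N]\in W_N$ for infinitely many $N$, then $\dim_{\rm H}(X)\le s$. If this holds for all large multiples $N$ of a fixed integer, then $\dim_{\rm P}(X)\le s$.

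**Definition.** A *local gambler* of radius $R$ is a map $\beta$ from $R$-contexts to probability vectors on $\Sigma_m$, called bets. It is *positive* if no bet has a zero entry. If $c_n$ is the $R$-context of $n$ in $x$, put

$$\mathrm{Loss}_\beta(x,N)=-\sum_{n\le N}\log\beta(c_n)(x_n).$$

The $s$-gale of $\beta$ is $x[1..N]\mapsto m^{sN-\mathrm{Loss}_\beta(x,N)}$. The *local dimension* $\dim_G(x)$ is the infimum of those $s$ for which the $s$-gale of some local gambler succeeds on $x$. The *local strong dimension* $\mathrm{Dim}_G(x)$ is defined with strong success.

By Gibbs' inequality, every local gambler of radius $R$ satisfies

$$\mathrm{Loss}_\beta(x,N)\ge Nh_R(x,N).\tag{3.1}$$

The next lemma lets a local gambler learn a small amount of hidden information.

**Lemma 3.1.** *Let $E$ be a finite set of experts, each of which is a list $(\beta_0,\dots,\beta_{L-1})$ of positive local gamblers. Let $\lambda_n(x)$ be the least total loss of an expert on positions $n,\dots,n+L-1$, where $\beta_i$ bets at $n+i$. There is a positive local gambler $\beta$ such that, for all $x$ and $N$,*

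$$\mathrm{Loss}_\beta(x,N)\le L+\frac1L\sum_{n\le N}\bigl(\lambda_n(x)+\log|E|\bigr).$$

*If the experts make rational bets, then so does $\beta$.*

One such piece of information is the approximate size of a position. Put $\omega_R(v)=\lfloor2^R\log_2v\rfloor$. *Marked* $R$-shapes, types, and contexts also record $\omega_R(v)$ for every $v\in B_R(n)$. Only $O_R(\log N)$ marked types occur at positions $n\le N$. Let $h_R^*(x,N)\le h_R(x,N)$ be the conditional entropy given the marked context.

**Lemma 3.2.** *For all $R$ and $\epsilon>0$ there is a positive local gambler $\beta_{R,\epsilon}$ with rational bets such that, uniformly in $x$,*

$$\mathrm{Loss}_{\beta_{R,\epsilon}}(x,N)\le N\bigl(h^*_R(x,N)+\epsilon\bigr)+O(1).$$

**Theorem 3.3.** *In every frame,*

$$\dim_G(x)=\underline h(x)=\inf_R\liminf_Nh_R^*(x,N),\qquad \mathrm{Dim}_G(x)=\overline h(x)=\inf_R\limsup_Nh_R^*(x,N).$$

*The countably many gamblers $\beta_{R,1/k}$ suffice to compute both dimensions. Consequently, every $X\subseteq\mathbf C_m$ satisfies $\dim_{\rm H}(X)\le\sup_X\underline h$ and $\dim_{\rm P}(X)\le\sup_X\overline h$.*

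*Proof.* By (3.1), Lemma 3.2, and $h_R^*\le h_R$, in that order,

$$\underline h(x)\le\dim_G(x)\le\inf_R\liminf_Nh_R^*(x,N)\le\underline h(x).$$

The strong version is identical. The last assertion follows from countable stability. □

## 4 Relative Frequencies of Distant Patterns

Our first example is the *linear frame* $\mathcal L$. Its graph $G_R$ has the edges $\{n,n+1\}$ and $\{n,an\}$ for $2\le a\le R+1$. The color of $(u,v)$ lists those maps among $t\pm1$, $at$, $t/a$ that send $u$ to $v$.

For integers $a_i\ge1$ and $b_i\ge0$, the frequency of any pattern $(x_{a_1k+b_1},\dots,x_{a_rk+b_r})$ is a sum of type frequencies. Thus every set defined by the joint limit points of such frequencies is saturated. This includes the level sets of the multiple ergodic averages in [12, 13].

**Theorem 4.1.** *The linear frame is hyperfinite.*

A *multi-head finite-state gambler* [18] is a finite automaton with one leading head and finitely many trailing heads. Its state determines a rational bet on the digit under the leading head. At each step the leading head advances, and each trailing head advances or waits according to a finite-state schedule that ignores the data. Allowing any finite number of heads gives the dimensions $\dim_{\rm FS}^{\rm MH}$ and $\mathrm{Dim}_{\rm FS}^{\rm MH}$.

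**Theorem 4.2.** *For every $x$, $\dim_{\mathcal L}(x)=\dim_{\rm FS}^{\rm MH}(x)$ and $\mathrm{Dim}_{\mathcal L}(x)=\mathrm{Dim}_{\rm FS}^{\rm MH}(x)$.*

Our second example shows that uncountable stability does not follow from saturation alone.

**Theorem 4.3.** *For every $\epsilon>0$ there are an admissible graph with doubling and a saturated set $X\subseteq\mathbf C_2$ such that*

$$\dim_{\rm H}(X)\ge1-\epsilon\qquad\text{and}\qquad\dim_{\rm H}([x])\le\epsilon\ \text{ for every }x\in X.$$

The graph contains an error-correcting memory. Long stretches of a sequence are stored there and are eventually displayed in its limiting frequencies.

## 5 Saturated Sets and Hyperfiniteness

In a hyperfinite frame, the upper bounds of Theorem 3.3 are attained within every frequency class.

**Theorem 5.1.** *If $G$ is hyperfinite, then $\dim_{\rm H}([x])=\underline h(x)$ and $\dim_{\rm P}([x])=\overline h(x)$ for every $x\in\mathbf C_m$.*

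The proof cuts $\mathbb N$ into bounded tiles and randomly permutes the contents of similar tiles. A tile may span many scales, so the cuts must be sparse at every scale. They must also reveal nothing about $x$.

**Theorem 5.2.** *Let $G$ be hyperfinite and let $X$ be a nonempty saturated set. Then*

$$\dim_{\rm H}(X)=\sup_{x\in X}\underline h(x)=\sup_{x\in X}\dim_G(x)=\sup_{x\in X}\dim_{\rm H}([x]),$$

$$\dim_{\rm P}(X)=\sup_{x\in X}\overline h(x)=\sup_{x\in X}\mathrm{Dim}_G(x)=\sup_{x\in X}\dim_{\rm P}([x]).$$

*Proof.* Since $[x]\subseteq X$ for $x\in X$, this follows from Theorems 3.3 and 5.1. □

No measurability of $X$ is needed. Besides $\mathcal L$, the theorem covers planar admissible graphs [21] and those of uniformly subexponential growth. An example of the latter has the edges $\{n,n+1\}$ and $\{n,n+\lfloor\sqrt n\rfloor\}$.

The correspondence here is pointwise, and this restriction is necessary. For the path graph, the saturated set $\{x\mid\overline h(x)=0\}$ has dimension $0$. It contains all periodic de Bruijn sequences, so no single local gambler succeeds on all of it for any $s<1$.

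We now turn to the converse.

**Theorem 5.3.** *Let $G$ have doubling and not be hyperfinite. For every $m\ge2$ there are saturated sets $X,X'\subseteq\mathbf C_m$ and points $x\in X$, $x'\in X'$ such that*

$$\dim_{\rm H}(X)<\underline h(x)\qquad\text{and}\qquad\dim_{\rm P}(X')<\overline h(x').$$

*Each of $X$ and $X'$ is defined by one condition on the upper frequency of one set of types.*

Theorems 5.2 and 5.3 together give the characterization.

**Theorem 5.4.** *Fix $m\ge2$. For a frame with doubling, the following are equivalent.*

1. *The frame is hyperfinite.*
2. *$\dim_{\rm H}(X)=\sup_{x\in X}\underline h(x)$ for every nonempty saturated $X\subseteq\mathbf C_m$.*
3. *$\dim_{\rm P}(X)=\sup_{x\in X}\overline h(x)$ for every nonempty saturated $X\subseteq\mathbf C_m$.*

**Corollary 5.5.** *In the linear frame, every sequence satisfies*

$$\dim_{\rm FS}^{\rm MH}(x)=\dim_{\rm H}([x]),\qquad\mathrm{Dim}_{\rm FS}^{\rm MH}(x)=\dim_{\rm P}([x]).$$

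*The Hausdorff and packing dimensions of any nonempty saturated set are the suprema of these respective quantities over its members.*

*Proof.* Combine Theorems 3.3, 4.1, 4.2, 5.1, and 5.2. □

The extra heads are needed. There is a normal binary sequence with $x_{2n}=x_n$ for all $n$ [6]. Its finite-state dimension is $1$, but its class in $\mathcal L$ has dimension at most $1/2$.

## 6 Conclusion

Hyperfiniteness yields the maximum entropy principle, the pointwise correspondence principle, and uncountable stability. In frames with doubling, the first two hold exactly in the hyperfinite case, and the third can fail outside it.

Two questions remain open. We do not know whether the doubling hypothesis can be removed from Theorem 5.3. We also do not characterize the frames in which uncountable stability alone holds.

## References

[1] A. Alpeev, T. Meyerovitch, and S. Ryu. Predictability, topological entropy, and invariant random orders. *Proc. Amer. Math. Soc.* 149, 2021.

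[2] A. Anshu, N. P. Breuckmann, and C. Nirkhe. NLTS Hamiltonians from good quantum codes. *STOC*, 2023.

[3] K. B. Athreya, J. M. Hitchcock, J. H. Lutz, and E. Mayordomo. Effective strong dimension in algorithmic information and computational complexity. *SIAM J. Comput.* 37, 2007.

[4] L. Barreira, B. Saussol, and J. Schmeling. Distribution of frequencies of digits via multifractal analysis. *J. Number Theory* 97, 2002.

[5] L. Bartholdi. Gardens of Eden and amenability on cellular automata. *J. Eur. Math. Soc.* 12, 2010.

[6] V. Becher, O. Carton, and P. A. Heiber. Finite-state independence. *Theory Comput. Syst.* 62, 2018.

[7] A. S. Besicovitch. On the sum of digits of real numbers represented in the dyadic system. *Math. Ann.* 110, 1934.

[8] H. Cajar. *Billingsley Dimension in Probability Spaces*. Lecture Notes in Math. 892, Springer, 1981.

[9] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 1991.

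[10] H. G. Eggleston. The fractional dimension of a set defined by decimal properties. *Quart. J. Math.* 20, 1949.

[11] G. Elek. The combinatorial cost. *Enseign. Math.* 53, 2007.

[12] A.-H. Fan, L. Liao, and J.-H. Ma. Level sets of multiple ergodic averages. *Monatsh. Math.* 168, 2012.

[13] A.-H. Fan, J. Schmeling, and M. Wu. Multifractal analysis of some multiple ergodic averages. *Adv. Math.* 295, 2016.

[14] R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[15] X. Gu and J. H. Lutz. Dimension and relative frequencies. arXiv preprint, 2007.

[16] A. Hassidim, J. A. Kelner, H. N. Nguyen, and K. Onak. Local graph partitions for approximation and testing. *FOCS*, 2009.

[17] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.

[18] X. Huang, X. Li, J. H. Lutz, and N. Lutz. Multi-head finite-state dimension. arXiv:2509.22912.

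[19] R. Kenyon, Y. Peres, and B. Solomyak. Hausdorff dimension for fractals invariant under multiplicative integers. *Ergodic Theory Dynam. Systems* 32, 2012.

[20] J. C. Kieffer. A generalized Shannon–McMillan theorem for the action of an amenable group on a probability space. *Ann. Probab.* 3, 1975.

[21] R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.* 9, 1980.

[22] J. H. Lutz. Dimension in complexity classes. *SIAM J. Comput.* 32, 2003.

[23] L. Olsen. Applications of multifractal divergence points to sets of numbers defined by their $N$-adic expansion. *Math. Proc. Cambridge Philos. Soc.* 136, 2004.

[24] D. S. Ornstein and B. Weiss. Entropy and isomorphism theorems for actions of amenable groups. *J. Analyse Math.* 48, 1987.

[25] C.-E. Pfister and W. G. Sullivan. On the topological entropy of saturated sets. *Ergodic Theory Dynam. Systems* 27, 2007.

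[26] M. Sipser and D. A. Spielman. Expander codes. *IEEE Trans. Inform. Theory* 42, 1996.

[27] B. Volkmann. Über Hausdorffsche Dimensionen von Mengen, die durch Zifferneigenschaften charakterisiert sind, VI. *Math. Z.* 68, 1958.

[28] X. Zhou, E. Chen, and W.-C. Cheng. Packing entropy and divergence points. *Dyn. Syst.* 27, 2012.

[29] Hausdorff dimension of additive–multiplicative subshifts. arXiv:2612.33845.

## A Appendix for Section 3

**Proof of Lemma 3.1.** Fix a starting position $n$. At position $n+i$, let $p_{n,i}$ be the weighted average of the experts' bets. The weight of an expert is the product of the probabilities it gave to $x_n,\dots,x_{n+i-1}$.

The product $\prod_{i<L}p_{n,i}(x_{n+i})$ telescopes to the mean of the experts' products. So this mixture loses at most $\lambda_n(x)+\log|E|$ on the $L$ positions. If the experts have radius at most $R$, then $p_{n,i}$ is a function of $i$ and the $(R+L)$-context of $n+i$.

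At a position $v\ge L$, let $\beta$ bet $\frac1L\sum_{i<L}p_{v-i,i}$. At the positions $v<L$, which the context identifies, let it bet uniformly. By convexity of $-\log$, its loss at $v\ge L$ is at most the mean loss of the $p_{v-i,i}$. Summing over $v\le N$ gives the claim. □

**Proof of Lemma 3.2.** Choose a finite set $P$ of positive rational probability vectors such that every probability vector $p$ has some $p'\in P$ with $p'\ge m^{-\epsilon/2}p$ coordinatewise. For given $x$ and $N$, round the empirical conditional distributions in this way. This gives a map $b$ from marked $R$-contexts to $P$ that loses at most $N(h_R^*(x,N)+\epsilon/2)$ on the first $N$ digits.

For $n\ge L$, put $W_n=\bigcup_{i<L}B_R(n+i)$. On $W_n$, the function $\omega_R(v)-\omega_R(n)$ is nondecreasing in $v$. Its values lie in $[-A,A]$ for an integer $A$ independent of $n$ and $L$. Given the order of $W_n$, it is therefore specified by $2A$ thresholds in $\{0,\dots,L\Delta_R\}$.

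An expert consists of such thresholds and a table that maps $R$-contexts with labels in $[-A,A]$ to $P$. At position $n+i$ it finds $W_n$ inside $B_{R+L}(n+i)$, labels $W_n$ by its thresholds, and applies its table. For every $n\ge L$, some expert reproduces the bets of $b$ on $n,\dots,n+L-1$. Hence

$$\frac1L\sum_{n\le N}\lambda_n(x)\le N\bigl(h_R^*(x,N)+\epsilon/2\bigr)+O(1).$$

The set of experts does not depend on $x$ or $N$, and $\log|E|=O(\log L)$. Take $L$ with $\log|E|\le\epsilon L/2$ and apply Lemma 3.1. □

## B Appendix for Section 4

**Proof of Theorem 4.1.** The maps $t\mapsto\gamma t+b$, with $\gamma>0$ and $b$ rational, form a solvable and hence amenable group. Let $\mathcal S$ be the finite symmetric set of maps defining $G_R$. Choose a finite nonempty set $F$ in the group with $|\mathcal SF\setminus F|\le\epsilon|F|$. Choose $n_0$ so that $g\mapsto g^{-1}(v)$ is injective on $F$ for every $v>n_0$.

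For a nonempty set of integers $V\subseteq(n_0,N]$,

$$\sum_{z\in\mathbb Q}|Fz\cap V|=|F||V|,\qquad\sum_{z\in\mathbb Q}|(\mathcal SF\setminus F)z\cap V|\le\epsilon|F||V|.$$

So some nonempty $A=Fz\cap V$ has at most $\epsilon|A|$ neighbors in $V\setminus A$. Set $A$ aside, delete those neighbors, and repeat on what remains of $V$.

Start with $V=(n_0,N]$ and also delete $[1,n_0]$. In total at most $\epsilon N+n_0$ vertices are deleted, and all components have size at most $|F|$. For $N\le n_0/\epsilon$ no deletion is needed if $K\ge n_0/\epsilon$. Thus the definition holds with $2\epsilon$. □

**Proof of Theorem 4.2.** Fix $R$. There is $q$ such that, for large $n$, the $R$-shape of $n$ depends only on $n\bmod q$. The vertices of $B_R(n)$ are then the numbers $\gamma n+b$, for finitely many rational pairs $(\gamma,b)$ determined by that residue. Those preceding $n$ have $\gamma<1$, or have $\gamma=1$ and $b<0$.

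Give an automaton one trailing head of speed $\gamma$ for each such $\gamma<1$, running a bounded distance ahead of all the positions $\gamma n+b$. Let it store $n\bmod q$ and a sufficiently long bounded history of each head. It can then reproduce, for all large $n$, any local gambler of radius $R$ with rational bets. By Theorem 3.3, the multi-head dimensions are at most the local ones.

Conversely, take a multi-head gambler. Mixing its bets with the uniform vector makes them positive, at a cost of at most $\epsilon$ per digit. Its schedule is eventually periodic, say with period $q$. Each trailing head is therefore eventually stationary, or is at position $(a/q)n+b(n\bmod q)$ at time $n$, where $1\le a\le q$. In the second case that position lies in a ball of bounded radius about $n$. The shape of a large enough ball identifies both the position and $n\bmod q$.

An expert guesses the automaton's state at time $n$ and the digits under its stationary heads. It then simulates $L$ steps, using only local contexts. For all large $n$, one expert is correct, and the number of experts is independent of $L$. For large $L$, Lemma 3.1 gives a local gambler whose loss exceeds that of the original gambler by at most $2\epsilon N+O(1)$. This proves the reverse inequalities. □

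**Proof of Theorem 4.3.** We use two standard consequences of the existence of expanders [17, 26]. There are constants $\delta>0$ and $\Delta$ with the following properties.

- For each $s$ there is a graph on $s$ vertices, of degree at most $\Delta$, in which every set $A$ with $|A|\le s/2$ has at least $\delta|A|$ outgoing edges.
- For each large $n$ there are $n$ parity checks on $2n$ bits such that every word of weight $w\le\delta n$ violates at least $w$ checks. Each check involves at most $\Delta$ bits, and each bit lies in at most $\Delta$ checks.

Distinct codewords are at distance greater than $\delta n$. The code has dimension at least $n$. After reordering the coordinates, we can thus choose for each $M\in\{0,1\}^n$ a codeword $\mathrm{Enc}(M)$ that begins with $M$.

*The memory.* Let $p\ge\max\{4,2/\epsilon\}$ be a power of $2$. *Layer $i$* is the interval $(p2^i,p2^{i+1}]$. Its positions congruent to $0$ and to $1$ modulo $p$ form two *tracks* of $2^i$ cells each. Positions in the other residue classes are *free*.

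Choose rapidly increasing integers $i_1<i_2<\cdots$ and put $n_j=2^{i_j-1}$. We require $n_j\le n_{j+1}/p$ and $i_{j+2}-i_{j+1}\ge4^{n_j+n_{j+1}}$.

For a sequence $x$, define messages $M_j\in\{0,1\}^{n_j}$, with $M_0$ empty. The first $n_j/p$ bits of $M_j$ are $M_{j-1}$ padded with zeros. For $n_j/p<r\le n_j$, bit $r$ is $x_r$. These messages are prefixes of one infinite sequence $M$.

Let $X_0$ consist of the sequences in which, for every $j$, track $j\bmod2$ of each layer $i\in[i_j,i_{j+2})$ holds consecutive copies of $\mathrm{Enc}(M_j)$. The finitely many other nonfree positions hold $0$. The free digits are arbitrary and determine all the others, so the uniform measure on them shows that $\dim_{\rm H}(X_0)\ge1-2/p$.

*The graph.* Include the path and doubling edges. For each $j$, add colored edges on its track to express the following constraints, all of which hold on $X_0$.

1. Cell $r$ of layer $i_j$ agrees with position $r$, for $n_j/p<r\le n_j$.
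2. Each half of layer $i+1$ agrees cell by cell with layer $i$, for $i_j\le i<i_{j+2}-1$.
3. Within a layer, the copies are the vertices of an expander as above, and adjacent copies agree cell by cell.
4. Each copy satisfies the parity checks. Check number $r$ is attached to cell $r$ of the copy.

Degree and distortion are bounded. An equality constraint is assigned to the layer of its later endpoint.

Next, assign to each layer $i\in[i_{j+1},i_{j+2})$ a *probe* $(u,v)\in\{0,1\}^{2n_j}\times\{0,1\}^{2n_{j+1}}$, using every pair at least once. Color the cells of its two tracks by repeated copies of $u$ and $v$, respectively.

Call the probe *legal* if some $M'\in\{0,1\}^{n_{j+1}}$ satisfies

$$\mathrm{dist}\bigl(u,\mathrm{Enc}(M'[1..n_j])\bigr)\le\delta n_j/2,\qquad\mathrm{dist}\bigl(v,\mathrm{Enc}(M')\bigr)\le\delta n_{j+1}/2.$$

Such an $M'$ is unique. Put $\tau(M')=\sum_rM'_r3^{-r}\le1/2$. Let $\tau_i=\tau(M')$ for a legal probe and $\tau_i=1$ otherwise. Give $\lfloor\tau_i2^i\rfloor$ positions of the layer a special color. Finally, let the color of every position record the parity of its layer.

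*What the frequencies reveal.* For any $y$, let $2^ie_i$ be the number of violated constraints in layer $i$. Let $2^id_i$ be the number of its cells whose digits differ from the probe. Let $\mathcal R(y)$ be the set of limit points of $(e_i,d_i,\tau_i)$.

The set $\Pi(y)$ determines $\mathcal R(y)$. Indeed, the count of a type on $[1,N/2]$ equals the number of even $n\le N$ for which $n/2$ has that type. So frequencies on $(N/2,N]$ are, up to $o(1)$, fixed linear functions of frequencies on $[1,N]$. Along a sequence of values of $N$, they concentrate on one layer parity only when $N$ is asymptotic to layer endpoints. They then have the same limits as the frequencies in those layers. Every limit of layer frequencies arises in this way.

For $x\in X_0$ we have $e_i=0$. Moreover, $d_i\le\delta/4$ forces a legal probe with $M'=M_{j+1}$. Thus every $(e,d,\tau)\in\mathcal R(x)$ has $e=0$, and $d=0$ implies $\tau=\tau(M)$.

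*Each class is small.* Let $y\in[x]$ with $x\in X_0$. Then $\eta_j=\sup_{i\ge i_j}e_i(y)$ tends to $0$. For $i_j\le i<i_{j+2}$, let $z_{j,i}$ be the bitwise majority of the copies on track $j\bmod 2$ of layer $i$ in $y$. Put $z_j=z_{j,i_j}$.

By constraint 3 and expansion, the copies have average distance $O(\eta_jn_j)$ from $z_{j,i}$. Constraints 2 and 4 then give a constant $A$ such that:

- each $z_{j,i}$ violates at most $A\eta_jn_j$ checks;
- consecutive words $z_{j,i}$ and $z_{j,i+1}$ are at distance at most $A\eta_jn_j$.

Once $3A\eta_j\le\delta$, induction on $i$ gives

$$\mathrm{dist}(z_{j,i},z_j)\le2A\eta_jn_j.$$

In the induction step, the difference has weight at most $3A\eta_jn_j\le\delta n_j$. Its weight is therefore at most the number of checks it violates, which is at most $2A\eta_jn_j$.

Consider a layer whose probe is $(z_j,z_{j+1})$. Along these layers $d_i\to0$, so $\tau_i\to\tau(M)\le1/2$. Hence these probes are eventually legal, with messages $M'_{j+1}$. By uniqueness of decoding, $M'_j$ is a prefix of $M'_{j+1}$ for large $j$. Their limit $M'$ satisfies $\tau(M')=\tau(M)$, so $M'=M$.

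Thus $z_j$ is within $\delta n_j/2$ of $\mathrm{Enc}(M_j)$, and the checks improve this distance to $o(n_j)$. By constraint 1, $y$ agrees with $x$ on $(n_j/p,n_j]$ outside $o(n_j)$ positions. Counting prefixes gives $\dim_{\rm H}([x])\le1/p$. Take $X=\bigcup_{x\in X_0}[x]$. □

## C Appendix for Section 5

Given sets $Z_1,Z_2,\dots\subseteq\mathbb N$, an *enriched* $R$-shape, type, or context is a marked one that also records each vertex's membership in $Z_1,\dots,Z_R$. Write $\pi_R^Z$ and $h_R^Z$ for the corresponding distributions and entropies.

**Lemma C.1.** *Let $G$ be hyperfinite and let $x\in\mathbf C_m$. There are sets $Z_R$ and integers $K_R$ such that, for every $R$:*

1. *every component of $G_R-Z_R$ has at most $K_R$ vertices;*
2. *the set $\{n\mid B_R(n)\cap Z_R\ne\varnothing\}$ has upper density less than $2^{-R}$;*
3. *$\liminf_Nh_R^Z(x,N)\ge\underline h(x)$ and $\limsup_Nh_R^Z(x,N)\ge\overline h(x)$.*

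**Proof.** Fix $R$. Let $G_R$ have maximum degree $\Delta$ and distortion at most $2^c$, with $c\in\mathbb N$.

*A local procedure on finite graphs.* Let $0<\eta\le1/2$, and let $K$ be given by hyperfiniteness for the fraction $\eta^2/(2\Delta)$. Consider an induced subgraph of $G_R$ whose vertices lie in $[1,M]$. Initially all its vertices are active. Call a connected set $A$ of active vertices *loose* if $|A|\le K$ and it has at most $\eta|A|$ active neighbors outside $A$.

In each of $T$ rounds, every vertex tosses a fair coin. A vertex *acts* if it lies in a loose set and is the only vertex within distance $2K+2$ to toss heads. It sets aside the lexicographically first loose set containing it and deletes that set's active neighbors. All these vertices become inactive. After round $T$, every vertex that is still active is deleted. The undeleted components have size at most $K$.

At most $\eta M$ vertices are deleted as neighbors. To bound the rest, take a separator $Y\subseteq[1,M]$ from hyperfiniteness, so that $|Y|\le\eta^2M/(2\Delta)$. The components of the active set minus $Y$ have size at most $K$, and their active neighbors lie in $Y$. Those that are not loose contain at most $\Delta|Y|/\eta\le\eta M/2$ vertices in total.

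So if more than $\eta M$ vertices are active, then at least $\eta M/4$ lie in loose sets. Each of these acts with probability at least some $p=p(\Delta,K)>0$. At most $M$ vertices ever become inactive. Hence more than $\eta M$ remain active after round $T$ with probability at most $4/(p\eta T)$. For large $T$, independent of $M$, the expected number of deleted vertices is at most $3\eta M$.

*Joining the scales.* The *level* of $v$ is $\lfloor(\log_2v)/c\rfloor$. Levels of adjacent vertices differ by at most $1$. Group the levels into consecutive *bands* of $J$ levels. Let $Z_R$ be the union of the sets deleted in the following three steps.

1. Run the procedure on each band.
2. In each component left by step 1, delete all vertices of one level, chosen uniformly among the band's $J$ levels. The choice is made at the component's least vertex.
3. Run the procedure afresh on each union of two consecutive bands.

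A path crossing a whole band while avoiding the deletions of step 1 visits all $J$ levels within one component. It is therefore cut in step 2. So every component of $G_R-Z_R$ lies in two consecutive bands, and step 3 bounds its size by $K$.

Summing geometric series gives

$$\mathrm E|Z_R\cap[1,N]|\le(12\eta\,4^{cJ}+1/J)N.$$

We make this coefficient as small as we wish by choosing first $J$ and then $\eta$.

All the randomness can be supplied by independent uniform *seeds* at the vertices, drawn from a finite set. Membership of $v$ in $Z_R$ is a function of the marked shape and the seeds in a ball of bounded radius about $v$. By Observation 2.2, the same density bound holds almost surely in the limit. The number of $n\le N$ whose ball meets $Z_R$ is at most $\Delta_R|Z_R\cap[1,2^{cR}N]|$. This gives assertions 1 and 2.

*The cuts reveal nothing about $x$.* Use independent seeds for different $R$. For some $R'$, the enriched $R$-context of $n$ is a function of its marked $R'$-context and the ordered list of seeds for $Z_1,\dots,Z_R$ on $B_{R'}(n)$.

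There are $O(\log N)$ possible pairs of a marked $R'$-type and a seed list at positions $n\le N$. By Observation 2.2 and the Borel–Cantelli lemma, their empirical distribution is almost surely within $o(1)$ of its expectation. Under the expected distribution, the seed list is conditionally independent of the digit $x_n$ given the marked context. Observation 2.1 now gives

$$h_R^Z(x,N)\ge h_{R'}^*(x,N)-o(1).$$

Assertion 3 follows from Theorem 3.3. Fix seeds for which all these countably many almost sure statements hold. □

Fix these sets. For a given $R$, write $K=K_R$ and let $C$ be the distortion of $G_R$. The components of $G_R-Z_R$ are *tiles*. Two tiles are *alike* if their least vertices have the same enriched $(R+K)$-shape. Each likeness class is finite. The order-preserving bijection between alike tiles preserves enriched $R$-shapes, and in particular preserves $\omega_R$.

An *$R$-shuffle* is a permutation $\sigma$ of $\mathbb N$ that fixes $Z_R$ pointwise and maps each tile, preserving order, onto an alike tile. Write $(z\circ\sigma)_n=z_{\sigma(n)}$.

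Call $N$ an *$R$-stop* if $\omega_R(N)<\omega_R(N+1)$. Every $R$-shuffle then preserves $[1,N]$. An $R$-stop is also an $R'$-stop for $R'\ge R$. For any $N$, the largest $R$-stop $N'\le N$ satisfies

$$N'\ge(1-2^{-R})N-1.\tag{C.1}$$

For powers of two $a<b$, the *random $R$-shuffle on $[a,b)$* permutes, uniformly and independently, each likeness class whose least vertices lie in $[a,b)$. It fixes all other positions.

**Lemma C.2.** *For each $R$ and all sufficiently large $a$, the random $R$-shuffle $\sigma$ on $[a,b)$ has the following properties for every $b$ and every $z\in\mathbf C_m$.*

1. *For every $N$ and every outcome, $\|\pi_R^Z(z\circ\sigma,N)-\pi_R^Z(z,N)\|_1\le5\cdot2^{-R}$.*
2. *For every $R$-stop $N$ with $2^RC^Ka\le N<b$ and every $w\in\Sigma_m^N$,*

$$\Pr\bigl[(z\circ\sigma)[1..N]=w\bigr]\le m^{-N(h^Z_{R+2K}(z,N)-3\cdot2^{-R})}.$$

**Proof.** If $B_R(n)$ misses $Z_R$, then it lies in one tile. The enriched $R$-type of $n$ in $z\circ\sigma$ then equals that of $\sigma(n)$ in $z$. Since $\sigma$ preserves $[1,N']$, Lemma C.1(2) and (C.1) give assertion 1 for all $N$ above a threshold depending only on $R$. For smaller $N$ the two distributions coincide once $a$ is large.

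For assertion 2, consider a shuffled class $\mathcal T$ that meets $[1,N]$. Because $N$ is a stop, the vertices at most $N$ form the same initial segment in each of its tiles. Let $H(\mathcal T)$ be the empirical entropy of the words that $z$ writes on these segments.

All distinct arrangements of these words are equally likely. By the standard lower bound on multinomial coefficients [9], each has probability at most

$$(|\mathcal T|+1)^{m^K}m^{-|\mathcal T|H(\mathcal T)}.$$

There are $O(\log N)$ such classes, each with at most $N$ tiles. So the probability in question is at most

$$m^{O(\log^2N)-\sum_{\mathcal T}|\mathcal T|H(\mathcal T)}.$$

Expand each $H(\mathcal T)$ by the chain rule, in increasing order of positions. A digit is then conditioned on the class of its tile, its place in the tile, and the earlier digits of the tile. All of these are functions of its enriched $(R+2K)$-context. Since further conditioning lowers entropy,

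$$\sum_{\mathcal T}|\mathcal T|H(\mathcal T)\ge Nh^Z_{R+2K}(z,N)-U,$$

where $U$ counts the positions at most $N$ outside shuffled classes. We have $U\le|Z_R\cap[1,N]|+C^Ka\le2\cdot2^{-R}N$. For large $a$, the term $O(\log^2N)$ is at most $2^{-R}N$. □

**Proof of Theorem 5.1.** The upper bounds follow from Theorem 3.3. For the lower bounds we compose shuffles on overlapping ranges.

Put $R_1=1$ and $R_{j+1}=R_j+2K_{R_j}$. Let the $\sigma_j$ be independent random $R_j$-shuffles on $[a_j,b_j)$. Put $a_j'=2^{R_j+2}C_j^{K_{R_j}}a_j$, where $C_j$ is the distortion of $G_{R_j}$. Choose the parameters in the order $a_1,a_2,b_1,a_3,b_2,\dots$, with $a_j\to\infty$, so that:

- Lemma C.2 applies to $\sigma_j$, and $a_j$ exceeds every position that $\sigma_1,\dots,\sigma_{j-2}$ can move;
- $h^Z_{R_{j+1}}(x,N)\ge\underline h(x)-1/j$ for all $N\ge a_j$;
- $b_j>a'_{j+1}$, and some $N_j\in[a'_j,b_j)$ satisfies $h^Z_{R_{j+1}}(x,N_j)\ge\overline h(x)-1/j$.

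Lemma C.1(3) makes these choices possible. Define

$$x^{(j)}=\lim_{k\to\infty}x\circ\sigma_k\circ\cdots\circ\sigma_j,\qquad y=x^{(1)}.$$

The limits exist because every $\sigma_k$ preserves the intervals $[2^i,2^{i+1})$ and fixes $[1,a_k)$. By Lemma C.2(1), for all $N$,

$$\|\pi^Z_{R_j}(x^{(j)},N)-\pi^Z_{R_j}(x,N)\|_1\le\sum_{i\ge j}5\cdot2^{-R_i}\le10\cdot2^{-R_j}.\tag{C.2}$$

The sequences $y$ and $x^{(j)}$ differ in finitely many places. Hence $\pi_R(y,N)-\pi_R(x,N)\to0$ for every $R$. So $y\in[x]$ for every outcome.

Now let $j\ge2$ and $N\in[a'_j,b_j)$. Let $N'$ be the largest $R_{j-1}$-stop at most $N$. By (C.1), $N'\ge N/4$, so Lemma C.2(2) applies to $\sigma_j$ at $N'$. Each of $\sigma_1,\dots,\sigma_{j-1}$ preserves $[1,N']$.

Condition on all $\sigma_i$ with $i\ne j$. Then $x^{(j+1)}$ is fixed, and $y[1..N]$ determines $(x^{(j+1)}\circ\sigma_j)[1..N']$. Apply Lemma C.2(2) with $z=x^{(j+1)}$. By (C.1), (C.2), and Observation 2.1,

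$$\max_w\Pr\bigl[y[1..N]=w\bigr]\le m^{-N(h^Z_{R_{j+1}}(x,N)-\epsilon_j)},\tag{C.3}$$

where $\epsilon_j\to0$ independently of $N$ and of the conditioning.

Let $d$ be any $s$-supergale. Since $\sum_{|w|=N}d(w)=O(m^{sN})$,

$$\mathrm E\,d(y[1..N])\le O(m^{sN})\max_w\Pr\bigl[y[1..N]=w\bigr].$$

The intervals $[a'_j,b_j)$ cover all large $N$. If $s<\underline h(x)$, then (C.3) makes these expectations summable. So almost surely $d$ does not succeed on $y$. If $s<\overline h(x)$, the expectations tend to $0$ along $N_j$. By Fatou's lemma, almost surely $d$ does not succeed strongly on $y$. Since $y\in[x]$, both lower bounds follow. □

**Proof of Theorem 5.3.** Choose a graph $H$ of the frame that contains the marked doubling edges and is not hyperfinite. There is $\delta=2^{-p}$ such that, for every $K$, there are arbitrarily large $N$ with the following property: deleting $4\delta N$ vertices from $H[1..N]$ cannot leave only components of size at most $K$. (If only finitely many $N$ failed for some $K$, we could enlarge $K$.) Put $A=2/\delta^2$.

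*Finding an expanding set.* For such $K$ and $N$, start with $V=(\delta N,N]$. While some nonempty $W\subseteq V$ with $|W|\le K$ has at most $\delta|W|$ neighbors in $V\setminus W$, remove $W$ and those neighbors from $V$.

Deleting $[1,\delta N]$, all the removed neighbors, and the final $V$ would leave components of size at most $K$. Hence the final set satisfies $|V|\ge\delta N$.

Let $t$ be a large integer, and choose $\rho$ with $(1+\delta)^\rho\ge2t$. The $\rho$-neighborhood in $H[V]$ of any $W\subseteq V$ has at least $\min\{K,2t|W|\}$ vertices.

Put $O=\{\lfloor\delta v\rfloor\mid v\in V\}$. For $n\in O$, choose $a(n)\in V$ with $\lfloor\delta a(n)\rfloor=n$. The distance in $H$ from $n$ to $a(n)$ is at most $2p$. For large $N$,

$$|O|\ge\delta^2N,\qquad O\subseteq[N/A,\delta N],\qquad V\subseteq(n,An]\quad\text{for all }n\in O.\tag{C.4}$$

*A locally independent linear map.* Form a matrix over $\mathbb F_q$ with columns indexed by $V$ and with $t$ rows for each $n\in O$. The *support* of a row belonging to $n$ is the $\rho$-neighborhood of $a(n)$ in $H[V]$. Entries in the support are independent and uniform, and all other entries are zero.

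The supports of any $r\le K/2$ rows cover at least $2r$ columns. Call two rows adjacent if their supports meet. This graph has degree at most some $D$ independent of $K$, $N$, and $q$.

Call a row *bad* if it belongs to a minimal linearly dependent set of at most $K/2$ rows. Such a set is connected and has a vanishing linear combination with no zero coefficient. At most $(eD)^r$ connected sets of size $r$ contain a given row. Each has at most $q^r$ such combinations, and each combination vanishes with probability at most $q^{-2r}$. For a large prime $q$, a row is therefore bad with probability at most

$$\sum_{r\ge1}(eD/q)^r\le t^{-2}.$$

Fix a matrix for which at most $|O|/t$ elements of $O$ have a bad row. Call these elements bad as well.

Carry out this construction for $K_j\to\infty$ and rapidly increasing $N_j$, obtaining sets $V_j,O_j$ and their matrices. We require $N_{j+1}>AN_j$ and $N_j=o(N_{j+1})$. The constants $t,\rho,q$ do not depend on $j$.

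*Encoding.* A *label* for $n$ lists $t$ elements of $\mathbb F_q$ for each vertex within distance $\rho+2p$ of $n$ in $H$, in increasing order of vertices, padded to a fixed length. Let $\Lambda$ be the number of labels.

Let $\ell$ be a large power of $2$. Let $u$ be maximal with $\Lambda q^{tu}\le m^\ell$. Fix an injective encoding into $\Sigma_m^\ell$ of a label together with $t$ *cells* in $\mathbb F_q^u$. Words in its range are *valid*. The ratio $\theta=tu\log q/\ell$ tends to $1$ as $\ell\to\infty$.

*Block $n$* of a sequence consists of its digits at positions $\ell(n-1)+1,\dots,\ell n$. This block is at bounded distance from $n$, and the doubling edges identify it.

Call $n$ *checked* in a sequence if:

- block $n$ is valid;
- every vertex $v$ that has a nonzero coefficient in its label lies in $(n,An]$ and has a valid block;
- its $t$ cells are the $t$ linear combinations, specified by its label, of the first cells of those blocks.

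Call $n$ *thin* if block $n$ is valid and all its cells except possibly the first are zero. Since $An$ is reached from $n$ by doubling, both properties depend only on the type of $n$ at a fixed radius. Thus the following sets are saturated:

$$X=\{y\mid\text{the checked }n\text{ have upper density at least }\delta\},$$

$$X'=\{y\mid\text{the }n\text{ that are neither checked nor thin have density }0\}.$$

*The dimensions are small.* For $y\in X$, infinitely many $M$ have at least $\delta M/2$ checked $n\le M$. The first $AM$ blocks are determined by the set of these $n$, their labels, and the other blocks. Indeed, the checked blocks can be recovered in decreasing order. This leaves at most $(2\Lambda)^Mm^{\ell(A-\delta/2)M}$ prefixes, so

$$\dim_{\rm H}(X)\le1-\frac{\delta^3}4+\frac{\log(2\Lambda)}\ell.\tag{C.5}$$

For $y\in X'$ and all large $M$, at most $M/t$ of the first $M$ blocks are neither checked nor thin. The first $M$ blocks are determined by their classification, their labels, these exceptional blocks, and the first cells of the valid blocks up to $AM$. Since $q^u\le m^{\ell/t}$,

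$$\dim_{\rm P}(X')\le\frac{A+1}t+\frac{\log(3\Lambda)}\ell.\tag{C.6}$$

*The entropies are large.* Define a random sequence $x$ as follows. For $n\notin\bigcup_jO_j$, block $n$ has the zero label and independent uniform cells. For $n\in O_j$, its label records the $t$ matrix rows of $n$. Its cells are the corresponding combinations of the first cells of the blocks in $V_j$.

Define $x'$ in the same way, except that cells $2,\dots,t$ are zero outside $\bigcup_jO_j$. By (C.4), we always have $x\in X$ and $x'\in X'$.

Fix a positive local gambler. The product of its bets in block $n$ is a probability distribution on $\Sigma_m^\ell$. This distribution depends only on a fixed set of boundedly many earlier blocks. Its expected loss on block $n$ is at least the conditional entropy of that block given those earlier blocks. We bound this entropy in two cases.

- If $n\notin\bigcup_jO_j$, then cells $2,\dots,t$ of block $n$ in $x$ are independent of all other blocks. The entropy is at least $(1-1/t)\theta\ell$.
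- Suppose $n\in O_j$ is not bad and $j$ is large. Every block in $V_j$ comes after block $n$, so the gambler sees none of them. It sees boundedly many other blocks in $O_j$, and the $t$ rows of $n$ are linearly independent modulo the rows of those blocks. All other visible blocks are independent of the cells in $V_j$. So the entropy is $\theta\ell$, in both $x$ and $x'$.

By (C.4) and the growth of $N_j$, at most $AM/t+o(M)$ elements $n\le M$ are bad. For $M=\lfloor\delta N_j\rfloor$, at least $(1-1/t)\delta M$ elements of $O_j$ are at most $M$ and are not bad.

By Observation 2.2, the loss on the first $M$ blocks is almost surely within $o(M)$ of its mean. Apply this to the countably many gamblers in Theorem 3.3. Almost surely,

$$\underline h(x)\ge\theta\Bigl(1-\frac1t\Bigr)\Bigl(1-\frac At\Bigr),\qquad\overline h(x')\ge\theta\,\delta\Bigl(1-\frac1t\Bigr).$$

The constants $\delta$ and $A$ depend only on $H$. Choose $t$ large and then $\ell$ large. These lower bounds then exceed the upper bounds (C.5) and (C.6), respectively. □
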